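\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\hat{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\epsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\uv}{\underline v}
\newcommand{\ov}{\overline v}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[Homogenisation with parameter uncertainties]{Homogenisation of multiscale diffusions with parameter uncertainties: critical speeds and worst-case reduced models}
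\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the homogenisation of slow-fast diffusions with an uncertain parameter, under the sublinear expectation that takes the worst case over all adapted parameter paths of speed at most $L$. The case $L=\infty$ includes fast variables driven by a G-Brownian motion. We assume smooth bounded coefficients, a nondegenerate fast variable on a torus with time scale $\eps^2$, a compact convex parameter set, and a singular forcing that is centred for every constant parameter. For $1\ll L\ll1/\eps$, worst-case expectations of bounded continuous path functionals converge to the worst case of the classical reduced models. At $L\sim1/\eps$ the limit generator is instead given by a critical value problem on the parameter set, which accounts for a ratchet drift. For $L\gg1/\eps$ the lower limit of the worst-case value is constant along the orbits of the vector fields that measure how the corrector depends on the parameter. If there is only one orbit, the worst-case expectation of every bounded continuous function of the slow state at a positive time tends to its supremum. If the vector fields are bracket generating along the fibres of a product with a torus, we identify the reduced model on the space of orbits. It has a second transition at $L\sim1/\eps^2$, and from that speed on we assume ellipticity across the orbits. For uniformly elliptic reduced models this yields a necessary and sufficient condition for model reduction to commute with the unconstrained worst case.
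\end{abstract}

\maketitle

\section{Introduction}

Stochastic models in climate science and turbulence often couple a few resolved variables to a fast bath whose parameters are poorly known. For each fixed parameter, homogenisation replaces the bath by an effective drift and an effective noise \cite{PS}. Bouanani, Hartmann and Kebiri \cite{BHK} proposed to measure the remaining uncertainty by a sublinear expectation, namely the worst case of a quantity of interest (QoI) over all adapted parameter processes. Their aim is a reduced equation that reproduces this worst case for every QoI, including path-dependent ones. They treat a linear system, for which one may first reduce the model and then maximise its generator over the parameter, and they suggest that their result extends to nonlinear systems with Lipschitz coefficients.

This article determines the limit for nonlinear, fully coupled systems with a nondegenerate periodic fast variable, subject in some regimes to a regularity assumption described below. Reduction and maximisation do not commute in general, and the discrepancy can be as large as the QoI allows. A parameter that reacts to the fast variable rectifies its fluctuations, as in a ratchet. The resulting drift can be of order $1/\eps$, even though the forcing is centred for every constant parameter.

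\subsection*{A sublinear expectation with a speed limit}

Let the fast time scale be $\eps^2$, and let the parameter move with speed at most $L=L_\eps$, where $L_\eps\to\infty$ and $L_\eps=\infty$ is allowed. The limit is governed by the \emph{ratchet space}
\[
\cE(r)=\spn\{\chi(r,u,\theta)-\chi(r,u,\theta')\},
\]
where $\chi$ is the classical corrector, $r$ is the slow state, and the span is taken over all fast states $u$ and parameters $\theta,\theta'$. Vector fields with values in $\cE$ partition the slow state space into orbits. We find five regimes.

\medskip
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
speed limit & reduced state & limit generator\\
\hline
$1\ll L\ll\eps^{-1}$ & slow state & $H_0$: maximum of classical generators\\
$L\sim\kappa\eps^{-1}$ & slow state & $H_\kappa$: critical value on the parameter set\\
$\eps^{-1}\ll L\ll\eps^{-2}$ & orbit & $G_0$: maximum of $H_0$ over the orbit\\
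$L\sim\ell\eps^{-2}$ & orbit & $G_\ell$: critical value on the orbit\\
$\eps^{-2}\ll L\le\infty$ & orbit & $G_\infty$: the same without speed limit\\
\hline
\end{tabular}
\end{center}
\medskip

The first two rows are Theorem \ref{thm:crit}, which needs only our standing assumptions. The last three are Theorem \ref{thm:leaf}. There we assume that the orbits are the fibres of a product with a torus and that a bracket condition holds on them. In the last two rows we also assume ellipticity across the orbits. In every row the convergence holds for all bounded continuous functionals of the path of the reduced state.

The collapse of the orbits for $L\gg1/\eps$ needs no such regularity (Theorem \ref{thm:collapse}). If there is a single orbit, the worst case carries no information about the dynamics. This happens for an arbitrarily small uncertainty in the intensity of the fast noise, as soon as the singular forcing satisfies H\"ormander's condition (Corollary \ref{cor:noise}). In particular, the nonlinear extension suggested in \cite{BHK} fails. For uniformly elliptic reduced models, Corollary \ref{cor:iff} says exactly when reduction and the unconstrained worst case commute.

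\subsection*{Existing work}

Diffusion approximation with known coefficients is well understood; see \cite{PS} and the recent results \cite{RX,XZ}. For controlled or uncertain fast dynamics, the closest results concern \emph{averaging}, where the slow equation has no term of order $1/\eps$. Alvarez and Bardi \cite{AB1,AB2} developed a general theory for Bellman--Isaacs equations, in which the effective Hamiltonian is the value of an ergodic control problem \cite{AL}. Several prescribed scales are treated in \cite{ABM}. Hu and Wang \cite{HW} proved the averaging principle for G-SDE with dissipative fast dynamics, and they point out that the limit cannot be found by averaging the coefficients separately. For related work on homogenisation and model reduction of control problems, see \cite{BI,HLZP,BK}. We know of no general limit theorem in which the slow equation has a singular forcing and the uncertain parameter also changes its corrector.

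The role of the condition $\eps L\to0$ has a counterpart in central limit theorems for adaptive Markov chains \cite[Assumption A3]{FMPV}, where the accumulated variation of the Poisson solution is assumed negligible. Our main concern is what happens when it is not. That modulation and feedback can rectify noise is well known in physics \cite{Reimann,CDP}.

The proofs use perturbed test functions \cite{Evans}, relaxed limits of monotone schemes \cite{BS}, feedbacks built from sup-convolutions \cite{CLSS}, and reflection couplings \cite{LR,PW,EZ}. The inf-max formulae for $H_\kappa$ and $G_\ell$ have the form known for Ma\~n\'e's critical value \cite{CIPP}.

\subsection*{Outline of the article}

Section \ref{sec:system} introduces the model and the ratchet space. The limit theorems are stated and proved in Section \ref{sec:conv}. Section \ref{sec:ex} works out two examples, and Section \ref{sec:concl} concludes. Appendix \ref{app:exp} recalls dynamic programming for nonlinear expectations, and Appendix \ref{app:pde} contains the facts about viscosity solutions that we need.

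\section{Slow-fast system}\label{sec:system}

Let $\T^m=(\R/2\pi\mathbb Z)^m$, and let $\Theta\subset\R^d$ be compact and convex with nonempty interior. On $\R^n\times\T^m$ we consider
\begin{subequations}\label{sde}
\begin{align}
dR_t&=\Big(f_0+\frac1\eps f_1\Big)(R_t,U_t,\vt_t)\,dt+\alpha(R_t,U_t)\,dV_t,\\
dU_t&=\frac1{\eps^2}g(R_t,U_t,\vt_t)\,dt+\frac1\eps\beta(R_t,U_t,\vt_t)\,dW_t.
\end{align}
\end{subequations}
This is the general system of \cite[Sec.~2]{BHK}, with $\eps^2$ in place of $\eps$ and with the parameter also allowed in $f_0$ and $f_1$. The following two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The coefficients are smooth and bounded, with bounded derivatives of all orders, and $\beta\beta^T\ge2\nu^2I$ for some $\nu>0$.
\item[(A2)] For all $r\in\R^n$ and $\theta\in\Theta$ we have $\int f_1(r,u,\theta)\,\mu_{r,\theta}(du)=0$. Here $\mu_{r,\theta}$ is the invariant probability measure of $\cL_{r,\theta}=g\cdot\nabla_u+\frac12\beta\beta^T:\nabla_u^2$.
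\end{itemize}

A \emph{scenario} with speed limit $L$, started at $\theta$, consists of a filtered probability space with independent Brownian motions $V,W$ and a progressively measurable $\Theta$-valued process $\vt$ such that
\[
\vt_0=\theta,\qquad|\vt_t-\vt_s|\le L|t-s|.
\]
For $L=\infty$ both requirements are dropped, and all functions of the state are taken to be independent of $\theta$. We write $\xi=(r,u,\theta)$ and $\Xi_t=(R_t,U_t,\vt_t)$. Given $L=L_\eps$, let $\Eh^\eps_\xi$ be the supremum of the expectations over all scenarios with $\Xi_0=\xi$, and put
\[
S^\eps_t\phi(\xi)=\Eh^\eps_\xi\,\phi(\Xi_t).
\]
The operators $S^\eps_t$ form a monotone sublinear semigroup (Appendix \ref{app:exp}). If the parameter is a matrix multiplying $dW$ and $L=\infty$, then $\Eh^\eps_\xi$ is a G-expectation \cite{DHP}.

\subsection{Reduced models for a constant parameter}

The corrector $\chi(r,u,\theta)\in\R^n$ is defined by
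\[
\cL_{r,\theta}\chi=-f_1,\qquad\int_{\T^m}\chi\,du=0.
\]
Note that we normalise with Lebesgue measure. By elliptic regularity, $\chi$ and the positive density of $\mu_{r,\theta}$ are smooth and bounded, with bounded derivatives in all variables. Set
\[
b=f_0+(\nabla_r\chi)f_1,\qquad a=\alpha\alpha^T+(\nabla_u\chi)\beta\beta^T(\nabla_u\chi)^T.
\]
For a vector $p$ and a symmetric matrix $M$ define
\[
F_{r,p,M}(u,\theta)=b\cdot p+\tfrac12a:M,\qquad\gamma_{r,p}(u,\theta)=\nabla_\theta(p\cdot\chi).
\]
We write $\bar b$, $\bar a$ and $\bar F$ for the averages with respect to $\mu_{r,\theta}$. The classical reduced model for a constant parameter has drift $\bar b$ and covariance $\bar a$. Reducing first and maximising afterwards therefore gives the generator
\[
H_0(r,p,M)=\max_{\theta\in\Theta}\bar F_{r,p,M}(\theta).
\]

\subsection{Goal-oriented uncertainty quantification}

Let $X$ consist of the first $k$ components of $R$, and let $x$ be its initial value. A reduced model for $X$ is given by a dynamic programming equation
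\begin{equation}\label{hjb}
\partial_tv=H(x,\nabla v,\nabla^2v)\quad\text{in }(0,\infty)\times\R^k.
\end{equation}

\begin{definition}
We say that $X$ \emph{converges to the nonlinear diffusion with generator} $H$ if the following holds. For every $\varphi\in C_b(\R^k)$, equation \eqref{hjb} has a unique bounded continuous viscosity solution $S^H_t\varphi$ with initial value $\varphi$. Moreover, for every $T>0$ and every bounded continuous $\Phi\colon C([0,T];\R^k)\to\R$,
\[
\Eh^\eps_\xi\,\Phi(X)\to\Eh^H_x\Phi\qquad\text{as }\eps\to0,
\]
uniformly over all $\xi$ with $x$ in a bounded set. Here $\Eh^H_x$ is the sublinear expectation generated by $S^H$; see Appendix \ref{app:exp}.
\end{definition}

To see why $H_0$ can be the wrong generator, apply It\^o's formula to $\tilde R=R+\eps\chi(\Xi)$. For a Lipschitz scenario,
\begin{equation}\label{ito}
d\tilde R=\big(b+\eps(\nabla_\theta\chi)\dot\vt+O(\eps)\big)dt+\big(\alpha+O(\eps)\big)dV+(\nabla_u\chi)\beta\,dW,
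\end{equation}
with remainders bounded independently of $L$. For a component of $\chi$ that does not depend on $\theta$, the same formula holds for every scenario, without the term containing $\dot\vt$. That term has size $\eps L$. It takes its values in the ratchet space
\[
\cE(r)=\spn\{\chi(r,u,\theta)-\chi(r,u,\theta'):u\in\T^m,\ \theta,\theta'\in\Theta\}.
\]
Since $\gamma_{r,p}(\cdot,\theta)$ has Lebesgue mean zero, we have the dichotomy
\begin{equation}\label{dich}
\begin{aligned}
p\perp\cE(r)&\ \Longrightarrow\ \gamma_{r,p}\equiv0,\\
p\not\perp\cE(r)&\ \Longrightarrow\ \gamma_{r,p}(\cdot,\theta)\text{ is nonconstant for some }\theta\in\inte\Theta.
\end{aligned}
\end{equation}
A \emph{ratchet field} is a smooth vector field $Y$ on $\R^n$ with $Y(r)\in\cE(r)$ for all $r$. Two points lie in the same \emph{orbit} if they are joined by finitely many integral curves of ratchet fields.

\section{Convergence of the quantity of interest}\label{sec:conv}

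Constants $C$ may change from line to line, but they never depend on $\eps$, the initial state or the scenario. Unless stated otherwise, $o(1)$ refers to $\eps\to0$ and is uniform in the initial state and the scenario.

\subsection*{Nonlinear dynamic programming equation}

We begin with estimates that apply in either of two situations:
\begin{itemize}
\item[(I)] $\eps L_\eps$ is bounded, $k=n$ and $x=r$;
\item[(II)] $r=(x,z)\in\R^k\times\R^{n-k}$, the $x$-component $\chi^x$ of the corrector does not depend on $\theta$, and $L_\eps$ is arbitrary.
\end{itemize}
Vectors and matrices in the variables $x$ or $z$ are extended by zeros to $\R^n$. By \eqref{ito}, $\tilde X=X+\eps\chi^x(\Xi)$ is an It\^o process with uniformly bounded coefficients. Hence its laws are tight for bounded $x$, uniformly in $\eps$ and the scenario. Since $|X-\tilde X|\le C\eps$, we also have
\begin{equation}\label{moment}
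\Eh^\eps_\xi|X_t-x|\le C(\eps+\sqrt t),\qquad t\le1.
\end{equation}

Fix $\phi\in C_b^\infty(\R^k)$ and $x_0\in\R^k$, and put
\[
p=\nabla\phi(x_0),\qquad M=\nabla^2\phi(x_0),\qquad\omega(x)=\min\{|x-x_0|,1\}.
\]
We call $c\in\R$ an \emph{upper rate} if for every $\delta>0$ there is $C$ such that, for each $t\in(0,1]$,
\[
S^\eps_t\phi\le\phi+tc+t(\delta+C\omega+C\sqrt t)+o(1).
\]
We call $c$ a \emph{lower rate} if, in the same sense,
\[
S^\eps_t\phi\ge\phi+tc-t(\delta+C\omega+C\sqrt t)-o(1).
\]
A function $H$ is an upper or lower rate if $H(x_0,p,M)$ is one for all $\phi$ and $x_0$. For uniformly bounded functions $v^\eps(t,\xi)$, the \emph{upper limit} is
\[
\ov(t,x)=\limsup_{\eps\to0,\ t'\to t,\ x'\to x}\ \sup_{z,u,\theta}v^\eps(t',x',z,u,\theta).
\]
The \emph{lower limit} $\uv$ is defined with $\liminf$ and $\inf$.

\begin{lemma}\label{lem:rates}
In situations (I) and (II) the following statements hold.
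\begin{enumerate}
\item[(a)] Suppose that for every $\delta>0$ there are $\tau,C>0$ and continuous functions $\phi^\eps(\xi)=\phi(x)+o(1)$ such that, for $\Delta=\eps^2\tau$ and small $\eps$,
\[
S^\eps_\Delta\phi^\eps\le\phi^\eps+\Delta(c+\delta+C\omega).
\]
Then $c$ is an upper rate. If instead $S^\eps_\Delta\phi^\eps\ge\phi^\eps+\Delta(c-\delta-C\omega)$, then $c$ is a lower rate.
\item[(b)] If $H$ is an upper rate and $v^\eps(t+s,\cdot)\le S^\eps_sv^\eps(t,\cdot)$ for all $s,t$, then $\ov$ is a viscosity subsolution of \eqref{hjb}. If $H$ is a lower rate and the reverse inequality holds, then $\uv$ is a supersolution.
\item[(c)] Suppose that \eqref{hjb} has a comparison principle. Suppose also that, for every $\varphi\in C_b(\R^k)$, the upper and lower limits of $S^\eps_t\varphi$ are a subsolution and a supersolution. Then $X$ converges to the nonlinear diffusion with generator $H$.
\end{enumerate}
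\end{lemma}

\begin{proof}
(a) The semigroup property, monotonicity and subadditivity give
\[
S^\eps_{(j+1)\Delta}\phi^\eps\le S^\eps_{j\Delta}\phi^\eps+\Delta\big(c+\delta+CS^\eps_{j\Delta}\omega\big).
\]
Sum over $j<\lfloor t/\Delta\rfloor$, and use \eqref{moment} both for $S^\eps_{j\Delta}\omega$ and for the remaining time interval. The lower bound is proved in the same way, using $S^\eps_t(A-B)\ge S^\eps_tA-S^\eps_tB$.

(b) Let $\psi\in C_b^\infty$ satisfy $\psi\ge\ov$, with equality at $(t_0,x_0)$, $t_0>0$. Along a subsequence choose $(t_\eps,\xi_\eps)$ with $(t_\eps,x_\eps)\to(t_0,x_0)$ and $v^\eps(t_\eps,\xi_\eps)\to\psi(t_0,x_0)$. For fixed small $s>0$ we have $v^\eps(t_\eps-s,\cdot)\le\psi(t_0-s,\cdot)+o(1)$ on sets where $x$ is bounded. By \eqref{moment},
\[
\psi(t_0,x_0)\le\limsup_{\eps\to0}S^\eps_s[\psi(t_0-s,\cdot)](\xi_\eps).
\]
Now $|\psi(t_0-s,\cdot)-\psi(t_0,\cdot)+s\,\partial_t\psi(t_0,x_0)|\le Cs(s+\omega)$. The upper rate for $\phi=\psi(t_0,\cdot)$ therefore gives $\partial_t\psi\le H(x_0,\nabla\psi,\nabla^2\psi)+\delta+C\sqrt s$ at $(t_0,x_0)$. Let $s\to0$ and then $\delta\to0$. The supersolution case is symmetric.

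(c) By \eqref{moment}, both limits equal $\varphi$ at $t=0$. Comparison gives $\ov=\uv$, so $S^\eps_t\varphi\to S^H_t\varphi$ uniformly for bounded $(t,x)$. By tightness, this remains true when $\varphi$ on the left is replaced by uniformly bounded functions $\varphi^\eps(\xi)$ that converge to $\varphi(x)$ uniformly for bounded $x$. Apply this at each step of the recursion \eqref{recursion}, along convergent sequences of the frozen arguments. We obtain convergence for functionals that depend on finitely many times.

For general $\Phi$, let $\pi_N$ be polygonal interpolation with step $T/N$. Tightness of $\tilde X$ and $|X-\tilde X|\le C\eps$ imply
\[
\lim_{N\to\infty}\limsup_{\eps\to0}\sup_{\xi:\,|x|\le K}\Eh^\eps_\xi|\Phi(X)-\Phi(\pi_NX)|=0
\]
for every $K$. Hence $\Eh^H_x(\Phi\circ\pi_N)$ converges, and $\Eh^\eps_\xi\Phi(X)$ has the same limit.
\end{proof}

To verify the hypothesis of (a) we freeze the slow variable. A scenario with speed limit $L$ corresponds, through $\bar\vt_s=\vt_{\eps^2s}$ and $\bar W_s=\eps^{-1}W_{\eps^2s}$, to a scenario with speed limit $\eps^2L$ for
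\begin{equation}\label{frozen}
d\bar U_s=g(r,\bar U_s,\bar\vt_s)\,ds+\beta(r,\bar U_s,\bar\vt_s)\,d\bar W_s,\qquad\bar U_0=u.
\end{equation}
Let $U^*$ be the solution of \eqref{frozen} with the constant parameter $\theta$. Doeblin's condition holds uniformly in $(r,\theta)$, so for bounded measurable $f$ and all $\tau$,
\begin{equation}\label{mix}
\Big|\E\int_0^\tau f(U^*_s)\,ds-\tau\int f\,d\mu_{r,\theta}\Big|\le C\|f\|_\infty.
\end{equation}
For fixed $\tau$ and $\Delta=\eps^2\tau$, (A1) and Gronwall's lemma give
\begin{equation}\label{freeze}
\E\sup_{t\le\Delta}|R_t-r|^2+\E\sup_{s\le\tau}|U_{\eps^2s}-\bar U_s|^2\le C_\tau\eps^2.
\end{equation}
Put $\tilde\phi(\xi)=\phi(x+\eps\chi^x(\xi))$. From \eqref{ito} and \eqref{freeze} we obtain
\begin{equation}\label{step}
\begin{aligned}
\frac{\E\tilde\phi(\Xi_\Delta)-\tilde\phi(\xi)}{\Delta}
={}&\frac1\tau\E\int_0^\tau\big(F_{r,p,M}+\eps\dot\vt_{\eps^2s}\cdot\gamma_{r,p}\big)(\bar U_s,\bar\vt_s)\,ds\\
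&+O(\omega(x))+o(1).
\end{aligned}
\end{equation}
In situation (II) the term with $\gamma_{r,p}$ is absent. If $\eps^2L_\eps\to0$, then $(\bar U_s,\bar\vt_s)$ may be replaced by $(U^*_s,\theta)$ in \eqref{step}, again by Gronwall's lemma.

\subsection*{Parameters up to the critical speed}

For $\kappa\ge0$ and $q\in\R^d$ let
\begin{align}
h(r,\theta,q)&=\bar F_{r,p,M}(\theta)+\kappa\int|\gamma_{r,p}(u,\theta)+q|\,\mu_{r,\theta}(du),\label{h}\\
H_\kappa(r,p,M)&=\inf_{\zeta\in C^\infty(\R^d)}\ \max_{\theta\in\Theta}\ h(r,\theta,\nabla\zeta(\theta)).\label{Hk}
\end{align}
For $\kappa=0$ this is the function $H_0$ above. The integral in \eqref{h} is the gain from moving the parameter in response to the fast variable. The function $\zeta$ is a multiplier for the constraint that the parameter stays in $\Theta$.

\begin{theorem}\label{thm:crit}
Assume (A1), (A2), $L_\eps\to\infty$ and $\eps L_\eps\to\kappa\in[0,\infty)$. Then $R$ converges to the nonlinear diffusion with generator $H_\kappa$.

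If $p\perp\cE(r)$, then $H_\kappa(r,p,M)=H_0(r,p,M)$ for all $\kappa$. Otherwise $H_\kappa(r,p,M)\to\infty$ as $\kappa\to\infty$.
\end{theorem}

\begin{proof}
The last two assertions follow from \eqref{dich}. In the first case $\zeta=0$ is optimal. In the second case $\min_q\int|\gamma_{r,p}+q|\,d\mu_{r,\theta}>0$ for some $\theta$.

The function $|\gamma_{r,p}+q|-|q|$ is bounded by $C|p|$ and is $C|p|$-Lipschitz in $(r,\theta)$, uniformly in $q$. The same is then true of its integral against $\mu_{r,\theta}$. Also $\bar a^{1/2}$ is Lipschitz in $r$, because $\bar a\ge0$ has bounded second derivatives \cite[Thm.~5.2.3]{SV}. Thus Lemma \ref{lem:comp}(a) gives comparison for $H_\kappa$. By Lemma \ref{lem:rates}, it remains to show that $c=H_\kappa(r_0,p,M)$ is an upper and a lower rate, where $r_0=x_0$. The bounds just noted give
\begin{equation}\label{hlip}
|h(r,\theta,q)-h(r_0,\theta',q)|\le C\big(\omega(r)+|\theta-\theta'|\big)\quad\text{for all }q.
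\end{equation}

We use test functions $\phi^\eps=\tilde\phi+\eps\zeta(\theta)$. Since $|\vt_\Delta-\theta|\le C\eps\tau$, we have $\eps|\vt_\Delta-\theta|^2=o(\Delta)$. Adding $\eps q\cdot(\vt_\Delta-\theta)$ to $\tilde\phi(\Xi_\Delta)$ turns the integrand in \eqref{step} into
\begin{equation}\label{integrand}
F_{r,p,M}(U^*_s,\theta)+\eps\dot\vt_{\eps^2s}\cdot\big(\gamma_{r,p}(U^*_s,\theta)+q\big).
\end{equation}

\emph{Upper rate.} Choose a smooth $\zeta$ with $h(r_0,\cdot,\nabla\zeta)\le c+\delta$ on $\Theta$, and take $q=\nabla\zeta(\theta)$. For every scenario, \eqref{integrand} is at most $F_{r,p,M}+\eps L_\eps|\gamma_{r,p}+q|$. By \eqref{mix} and \eqref{hlip},
\[
\Delta^{-1}(S^\eps_\Delta\phi^\eps-\phi^\eps)\le c+\delta+C/\tau+C\omega+o(1).
\]
Take $\tau$ large and apply Lemma \ref{lem:rates}(a).

\emph{Lower rate for $\kappa=0$.} Move the parameter to a maximiser $\theta^*$ of $\bar F_{r_0,p,M}$ and keep it there. The move takes time at most $\diam\Theta/L_\eps\to0$, so it is negligible by \eqref{moment}. For the constant parameter $\theta^*$, \eqref{step} is at least $c-C/\tau-C\omega-o(1)$. Now iterate as in Lemma \ref{lem:rates}(a), using the linear semigroup with parameter $\theta^*$.

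\emph{Lower rate for $\kappa>0$.} We may assume $0\in\inte\Theta$. For small $\eta>0$ choose a smooth convex body $\Theta'\subset\inte\Theta$ whose interior contains $(1-\eta)\Theta$. The function $h(r_0,\theta,q)$ is convex and coercive in $q$. Let $c'$ and $\zeta'$ be given by Proposition \ref{prop:sc} on $\Theta'$. The function $\zeta'((1-\eta)\,\cdot)/(1-\eta)$ is defined near $\Theta$. Mollify it and insert the result in \eqref{Hk}. Jensen's inequality and \eqref{hlip} give $c\le c'+C\eta$.

For $\sigma>0$ define
\[
\zeta(\theta)=\max_{\theta'\in\Theta'}\Big\{\zeta'(\theta')-\frac{|\theta-\theta'|^2}{2\sigma}\Big\}.
\]
Given $\theta\in\Theta$, let $\theta'$ be a maximiser and $q=(\theta'-\theta)/\sigma$. Then
\[
h(r_0,\theta',q)\ge c',\qquad\zeta(\theta+y)\ge\zeta(\theta)+q\cdot y-\frac{|y|^2}{2\sigma}\quad\text{for all }y.
\]
Choose $N>\|\gamma\|_\infty$ with $\kappa(N-\|\gamma\|_\infty)-\|F\|_\infty\ge c+1$. Then choose $\sigma$ so small that $N\sigma\le\eta$ and $2N\sigma\le\dist(\Theta',\partial\Theta)$. We select a scenario on $[0,\Delta]$, noting that $L_\eps\Delta\to0$.

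If $|q|>N$, take $\dot\vt=L_\eps q/|q|$. For small $\eps$ the parameter stays on the segment from $\theta$ to $\theta'$, whose length exceeds $N\sigma$, and \eqref{integrand} is at least $c$.

If $|q|\le N$, then $|\theta-\theta'|\le\eta$, and $\theta$ is at distance at least $N\sigma$ from $\partial\Theta$. Let $\dot\vt_{\eps^2s}$ have length $L_\eps$ and the direction of $\gamma_{r,p}(U^*_s,\theta)+q$, and let it vanish when this vector does. This is admissible for small $\eps$. By \eqref{mix}, the expected time average of \eqref{integrand} is at least $h(r,\theta,q)-C/\tau-o(1)$.

In both cases \eqref{hlip} yields
\[
\Delta^{-1}(S^\eps_\Delta\phi^\eps-\phi^\eps)\ge c-C\eta-C/\tau-C\omega-o(1),
\]
with $C$ independent of $\eta$ and $\tau$. Lemma \ref{lem:rates}(a) completes the proof.
\end{proof}

\subsection*{Parameters above the critical speed}

\begin{theorem}\label{thm:collapse}
Assume (A1), (A2) and $\eps L_\eps\to\infty$, where $L_\eps=\infty$ is allowed. For $\varphi\in C_b(\R^n)$ let $\uv(t,r)$ be the lower limit of $S^\eps_t\varphi$, formed with $x=r$. Then $\uv(t,\cdot)$ is constant on every orbit, for each $t>0$.

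If $\R^n$ is a single orbit, then for all $0<t_1<\dots<t_j$ and $\varphi\in C_b(\R^{nj})$,
\begin{equation}\label{total}
\Eh^\eps_\xi\,\varphi(R_{t_1},\dots,R_{t_j})\to\sup\varphi,
\end{equation}
locally uniformly in $\xi$.
\end{theorem}

\begin{proof}
Fix $\kappa>0$. For small $\eps$, the semigroup $S^\eps$ dominates the one with speed limit $\kappa/\eps$, for which $H_\kappa$ is a lower rate. Lemma \ref{lem:rates}(b), applied to the latter semigroup, shows that
\begin{equation}\label{allk}
\partial_t\uv\ge H_\kappa(r,\nabla\uv,\nabla^2\uv)\qquad\text{for every }\kappa>0
\end{equation}
in the viscosity sense. Let $\kappa\to\infty$. By Theorem \ref{thm:crit}, a smooth function that touches $\uv$ from below at $(t,r)$ has its spatial gradient in $\cE(r)^\perp$. Lemma \ref{lem:const} now gives the first assertion. Using a constant parameter and \eqref{moment}, we also see that
\begin{equation}\label{init}
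\uv(0,\cdot)\ge\varphi.
\end{equation}

Suppose that there is one orbit. For $t>0$, $\uv$ depends only on $t$. It is nondecreasing by \eqref{allk}, since $H_\kappa(r,0,0)=0$. Lower semicontinuity and \eqref{init} give $\uv(t)\ge\varphi(r)$ for every $r$. This proves \eqref{total} for $j=1$.

For general $j$, choose open balls $B_1,\dots,B_j$ on whose product $\varphi\ge\sup\varphi-\delta$, and continuous functions $0\le\psi_i\le\mathbf1_{B_i}$ with maximum $1$. Let $t_0=0$ and let $B_0$ be a ball containing the initial slow state. Dynamic programming gives
\[
\Eh^\eps_\xi\prod_{i=1}^j\psi_i(R_{t_i})\ge\prod_{i=1}^j\ \inf_{B_{i-1}\times\T^m\times\Theta}S^\eps_{t_i-t_{i-1}}\psi_i.
\]
The right hand side tends to $1$, and \eqref{total} follows.
\end{proof}

The case emphasised in \cite{BHK} is that of an unknown noise intensity.

\begin{corollary}\label{cor:noise}
Assume (A1), (A2), and that $f_1$ and $g$ do not depend on the parameter. Suppose that $\beta\beta^T(\cdot,\theta)-\beta\beta^T(\cdot,\theta')$ is positive definite everywhere for some $\theta,\theta'\in\Theta$. Then
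\[
\cE(r)=\spn\{f_1(r,u):u\in\T^m\}.
\]
If the fields $f_1(\cdot,u)$ and their iterated Lie brackets span $\R^n$ at every point, then \eqref{total} holds whenever $\eps L_\eps\to\infty$.
\end{corollary}

\begin{proof}
If $p\cdot f_1(r,\cdot)=0$, then $p\cdot\chi(r,\cdot,\cdot)=0$, so $p\perp\cE(r)$. Conversely, if $p\perp\cE(r)$, then $\psi=p\cdot\chi(r,\cdot)$ does not depend on the parameter. Subtracting the two Poisson equations gives
\[
\big(\beta\beta^T(\cdot,\theta)-\beta\beta^T(\cdot,\theta')\big):\nabla_u^2\psi=0.
\]
By the strong maximum principle $\psi$ is constant, and hence $p\cdot f_1(r,\cdot)=0$. The last claim follows from the Chow--Rashevskii theorem \cite[Ch.~2]{Mont}.
\end{proof}

\begin{remark}
In the linear system and the triad of \cite{BHK}, the singular forcing is linear in an Ornstein--Uhlenbeck variable. The corrector is then linear in $u$ and does not depend on the noise intensity, so the ratchet term in \eqref{ito} vanishes. This is why the effect does not show in those examples.
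\end{remark}

\subsection*{Cell problem with a speed limit}

When $L$ reaches the order $\eps^{-2}$, the parameter moves on the fast time scale. For $\ell\in(0,\infty]$ and a Lipschitz function $f$ on $\T^m\times\Theta$, put $\|f\|=\|f\|_\infty+\operatorname{Lip}f$ and
\[
J^\ell_\tau(\xi;f)=\sup\E\int_0^\tau f(\bar U_s,\bar\vt_s)\,ds.
\]
The supremum is over the scenarios for \eqref{frozen} with speed limit $\ell$.

\begin{lemma}\label{lem:cell}
Fix $\ell\in(0,\infty]$.
\begin{enumerate}
\item[(a)] There is a number $\lambda_\ell(r;f)$, monotone and sublinear in $f$, such that for all $\tau>0$
\[
|J^\ell_\tau(\xi;f)-\tau\lambda_\ell(r;f)|\le C\|f\|,\qquad|\lambda_\ell(r;f)-\lambda_\ell(r';f)|\le C\|f\|\,|r-r'|.
\]
\item[(b)] For fixed $\tau$, $J^{\ell'}_\tau\to J^\ell_\tau$ as $\ell'\to\ell$, uniformly for bounded $r$ and $\|f\|$.
\item[(c)] For $q\in\R^n$, the number $\lambda_\ell(r;q\cdot f_1(r,\cdot))$ is zero if $q\perp\cE(r)$ and positive otherwise.
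\item[(d)] Under any scenario, the expected time that $\bar U$ spends in a given ball during a unit time interval is at least a positive constant. This constant depends only on the radius and on the bounds in (A1).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $|r-r'|\le\delta\le1$ with $\delta>0$. Given a scenario and its solution $\bar U$, we construct a solution $U'$ of \eqref{frozen} at $r'$, with the same parameter process and any prescribed initial point, such that
\begin{equation}\label{couple}
\E\int_0^\tau\dist(\bar U_s,U'_s)\,ds\le C(1+\delta\tau).
\end{equation}
The matrix $\Sigma=(\beta\beta^T-\nu^2I)^{1/2}$ is Lipschitz. On an extension of the probability space, write the martingale part of $\bar U$ as $\Sigma\,dB'+\nu\,dB$, with independent Brownian motions $B,B'$. Let $D\in\R^m$ be a shortest lift of $\bar U-U'$ at time $0$, continued along the paths. Replace it by a shortest lift whenever $|D|$ reaches $\pi\sqrt m+1$. Let the switch $\iota\in\{0,1\}$ be turned on when $|D|\ge2\delta$ and off when $|D|\le\delta$. Between these stopping times solve
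\[
dU'=g(r',U',\bar\vt)\,ds+\Sigma(r',U',\bar\vt)\,dB'+\nu\Big(I-2\iota\frac{DD^T}{|D|^2}\Big)dB.
\]
The last matrix is orthogonal, so $U'$ solves \eqref{frozen} at $r'$ for a suitable Brownian motion.

Let $\varrho\ge0$ be smooth and nondecreasing on $[0,\infty)$, constant near $0$, with $\varrho(y)=y$ for $y\ge1$. Put $N(D)=\delta\varrho(|D|/\delta)$. Then $|\nabla N|\le C$ and $|\nabla^2N|\le C/(|D|+\delta)$. The coefficients $g$ and $\Sigma$ of the two processes differ by at most $C(|D|+\delta)$. The reflected noise is radial and acts only where $N(D)=|D|$. Hence, for $A>0$, the drift of $\Psi=1-e^{-AN(D)}$ is at most
\[
Ae^{-AN(D)}\big(C(|D|+\delta)-2\nu^2A\,\iota\big).
\]
Fix $A$ large, independently of $\delta$. The drift is then at most $-c_0<0$ when $\iota=1$, and at most $C\delta$ when $\iota=0$. Changing the lift does not increase $\Psi$, and $0\le\Psi\le1$. Therefore $\E\int_0^\tau\iota\,ds\le C(1+\delta\tau)$. Since $|D|\le2\delta+C\iota$, this proves \eqref{couple}.

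With $r=r'$ and $\delta=1/(1+\tau)$, \eqref{couple} shows that the oscillation of $J^\ell_\tau$ in $u$ is at most $C\|f\|$. The parameter can reach any value in time $\diam\Theta/\ell$, so the same holds for the oscillation in $(u,\theta)$. By dynamic programming, $\sup_{u,\theta}J^\ell_\tau$ is subadditive in $\tau$ and $\inf_{u,\theta}J^\ell_\tau$ is superadditive. They thus have a common growth rate $\lambda_\ell$, and $\tau\lambda_\ell$ lies between them. The Lipschitz bound follows from \eqref{couple} with $\delta=|r-r'|$ and $\tau\to\infty$; it is trivial for $|r-r'|>1$.

(b) For finite $\ell$, pass from the larger speed limit to the smaller one by replacing $\bar\vt$ with $\theta+c(\bar\vt-\theta)$, where $c\le1$ is the ratio of the two limits. Gronwall's lemma gives the claim. For $\ell=\infty$, approximate a given scenario by
\[
e^{-js}\theta+j\int_0^se^{-j(s-s')}\bar\vt_{s'}\,ds'.
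\]
This process takes values in $\Theta$, starts at $\theta$ and has speed at most $j\diam\Theta$. As $j\to\infty$ it converges to $\bar\vt$ in $L^2([0,\tau]\times\Omega)$, uniformly in $\theta$. This proves convergence for fixed $(r,u,f)$. It is uniform because the functions $J^{\ell'}_\tau$ are equicontinuous in $(r,u,f)$, and $f$ ranges over a compact subset of $C(\T^m\times\Theta)$.

(c) If $q\perp\cE(r)$, It\^o's formula for $q\cdot\chi$ shows that $\E\int_0^\tau q\cdot f_1\,ds$ is bounded, uniformly in $\tau$ and the scenario. Otherwise write $\gamma=\gamma_{r,q}$. For Lipschitz scenarios the same formula gives
\[
\E\int_0^\tau q\cdot f_1\,ds=\E\int_0^\tau\gamma(\bar U_s,\bar\vt_s)\cdot d\bar\vt_s+O(1).
\]
By \eqref{dich} there are $\theta\in\inte\Theta$ and an index $i$ such that
\[
w=\gamma_i(\cdot,\theta)-\int\gamma_i(\cdot,\theta)\,d\mu_{r,\theta}\not\equiv0.
\]
We repeat the following cycle of length $2\tau_0$, starting from the parameter $\theta$. Start $U^*$ at the current fast state. During $[0,\tau_0]$ move the $i$th coordinate of the parameter with velocity $\eta w(U^*_s)$. During $[\tau_0,2\tau_0]$ return to $\theta$ with constant velocity. This is admissible for small $\eta>0$.

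Since the parameter path is closed, the expected gain in one cycle is
\[
\E\int_0^{2\tau_0}w(U^*_s)\,d\bar\vt^{\,i}_s+O_{\tau_0}(\eta^2)\ \ge\ \eta\Big(\tau_0\int w^2\,d\mu_{r,\theta}-C\Big)-C_{\tau_0}\eta^2.
\]
Here we applied \eqref{mix} to $w^2$ on the first half, and conditionally to $w$ on the second half, where the speed is at most $\eta\|w\|_\infty$. The bound is positive if we choose first $\tau_0$ large and then $\eta$ small.

(d) This follows from the support theorem for It\^o processes with bounded coefficients and uniformly nondegenerate noise \cite[Sec.~I.8]{Bass}. It gives a uniform lower bound for the probability of staying in a tube around a path that goes to the centre of the ball and rests there.
\end{proof}

\subsection*{Reduced model on the space of orbits}

To identify the limit above the critical speed, we assume that the orbits form a regular family.
\begin{itemize}
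\item[(A3)] We have $r=(x,z)\in\R^k\times\R^{n-k}$ with $1\le k\le n$, and the coefficients are periodic in $z$. At every point, the ratchet fields and their iterated Lie brackets span $\{0\}\times\R^{n-k}$.
\item[(A4)] The $x$-block of $\bar a(r,\theta)$ is uniformly positive definite.
\end{itemize}
Under (A3) we are in situation (II), and the orbits are the fibres $\{x\}\times\R^{n-k}$. The dimension of $\cE$ need not be constant. The case $k=n$ means $\cE\equiv\{0\}$; then $z$ and $\zeta$ are absent from what follows. Define
\begin{align}
G_0(x,p,M)&=\max_zH_0((x,z),p,M),\notag\\
G_\ell(x,p,M)&=\inf_{\zeta}\ \max_z\ \Gamma\big((x,z),\nabla\zeta(z)\big),\qquad0<\ell\le\infty,\label{Gl}
\end{align}
where $\zeta$ runs over the smooth periodic functions of $z$, and
\[
\Gamma(r,q)=\lambda_\ell\big(r;F_{r,p,M}+q\cdot f_1(r,\cdot)\big),\qquad q\in\R^{n-k}.
\]
A scenario that exploits the fast variable at a favourable point $z$ will in general also push $Z$ away from it, at speed $1/\eps$. The infimum over $\zeta$ accounts for this.

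\begin{theorem}\label{thm:leaf}
Assume (A1)--(A3), $\eps L_\eps\to\infty$ and $\eps^2L_\eps\to\ell\in[0,\infty]$, where $L_\eps=\infty$ is allowed. If $\ell>0$, assume also (A4). Then $X$ converges to the nonlinear diffusion with generator $G_\ell$.

Moreover, if $\varphi\in C_b(\R^n)$ is periodic in $z$ and $\varphi^*(x)=\max_z\varphi(x,z)$, then $S^\eps_t\varphi(\xi)\to S^{G_\ell}_t\varphi^*(x)$, locally uniformly in $t>0$ and $\xi$.
\end{theorem}

\begin{proof}
In Steps 1--4 we take $\ell>0$ and fix $(x_0,p,M)$. Put $c=G_\ell(x_0,p,M)$. By Lemma \ref{lem:cell}(a), $\Gamma$ is convex and Lipschitz in $q$, and
\begin{equation}\label{Glip}
|\Gamma(r,q)-\Gamma(r',q)|\le C(1+|q|)\,|r-r'|.
\end{equation}
Constant parameters and (A2) give $\Gamma\ge H_0$, so $c$ is finite. In Steps 1 and 2, which are void if $k=n$, we work on the fibre over $x_0$ and omit $x_0$ from the notation.

\emph{Step 1: an oscillation bound.} Let $\Gamma^0(z,q)=\lambda_\ell(z;q\cdot f_1(z,\cdot))$. We claim that all smooth periodic functions $w$ satisfy
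\begin{equation}\label{poinc}
\osc w\le C\max_z\Gamma^0(z,\nabla w(z)).
\end{equation}
Otherwise there are $w_j$ with $\min w_j=0$, $\max w_j=1$ and $\Gamma^0(z,\nabla w_j)\le1/j$.

The dimension of $\cE$ is lower semicontinuous, so it is constant on some closed ball $B$ in the fibre, and $\cE$ varies continuously there. By Lemma \ref{lem:cell}(c) and sublinearity, $\Gamma^0(z,q)$ depends only on the projection of $q$ onto $\cE(z)$, and it is positive when this projection is nonzero. By compactness, the projection has length at most $C\,\Gamma^0(z,q)$ for $z\in B$. Thus $Y\cdot\nabla w_j\to0$ uniformly on $B$ for each ratchet field $Y$.

By the local Chow--Rashevskii theorem \cite[Ch.~2]{Mont}, there are finitely many ratchet fields and an open ball $B'\subset B$ with the following property: any two points of $B'$ are joined within $B$ by integral curves of these fields, of total duration at most $1$. Hence $\osc_{B'}w_j\to0$. After passing to a subsequence, $w_j$ converges uniformly on $B'$ to a constant.

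Let $\underline w(z)=\liminf_{j\to\infty,\,z'\to z}w_j(z')$, and define $\overline w$ with $\limsup$. If a smooth function touches $\underline w$ from below or $\overline w$ from above at $z$, then its gradient $q$ is a subsequential limit of gradients $\nabla w_j(z_j)$ with $z_j\to z$. So $\Gamma^0(z,q)=0$, that is, $q\perp\cE(z)$. By Lemma \ref{lem:const}, both functions are constant on the fibre. By periodicity, $\underline w=0$ and $\overline w=1$. But they agree on $B'$, and this contradiction proves \eqref{poinc}.

\emph{Step 2: a test function for the lower bound.} We show that for every $\delta>0$ there are a continuous periodic $\zeta$ and a constant $K$ such that every $z$ admits a vector $q$, $|q|\le K$, with
\begin{equation}\label{aim}
\Gamma(z,q)\ge c-\delta,\qquad\zeta(z+y)\ge\zeta(z)+q\cdot y-K|y|^2\quad\text{for all }y.
\end{equation}
By \eqref{Glip}, comparison and Perron's method \cite{CIL}, for each $\eta>0$ the equation $\eta w=\Gamma(z,\nabla w)$ has a continuous periodic viscosity solution, and $|\eta w|\le\max|\Gamma(\cdot,0)|$. Consider
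\[
w_\sigma(z)=\min_{z'}\Big\{w(z')+\frac{|z-z'|^2}{2\sigma}\Big\},\qquad
w^\sigma(z)=\max_{z'}\Big\{w(z')-\frac{|z-z'|^2}{2\sigma}\Big\}.
\]
Since $w$ is uniformly continuous, the optimal points satisfy $|z-z'|^2/\sigma\to0$ uniformly as $\sigma\to0$. Hence, for $q=\pm(z-z')/\sigma$, \eqref{Glip} gives $|\Gamma(z,q)-\Gamma(z',q)|\le o_\sigma(1)$, where $o_\sigma(1)\to0$ as $\sigma\to0$.

It follows that the Lipschitz function $w_\sigma$ satisfies $\Gamma(z,\nabla w_\sigma)\le\eta\max w+o_\sigma(1)$ almost everywhere. By convexity, a sufficiently fine mollification of $w_\sigma$ satisfies a bound of the same form everywhere. This has two consequences as $\sigma\to0$. First, $c\le\eta\max w$ by \eqref{Gl}. Second, $\osc w\le C$ independently of $\eta$, by \eqref{poinc} and $\Gamma^0\le\Gamma+C$. Therefore $\eta\min w\ge c-C\eta$.

Now take $\zeta=w^\sigma$ and $q=(z'-z)/\sigma$, with $z'$ a maximiser. Then $\Gamma(z',q)\ge\eta w(z')\ge c-C\eta$. Choosing first $\eta$ and then $\sigma$ small gives \eqref{aim}.

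\emph{Step 3: comparison.} The function $G_\ell$ is sublinear in $(p,M)$, because $\lambda_\ell$ is sublinear and the functions $\zeta$ can be added. It is bounded by $C(|p|+|M|)$, hence Lipschitz in $(p,M)$. As an infimum of continuous functions it is upper semicontinuous in $x$.

For lower semicontinuity, take $\zeta$ from Step 2 and any smooth periodic $\tilde\zeta$. At a maximum point $z$ of $\zeta-\tilde\zeta$, the second inequality in \eqref{aim} forces $q=\nabla\tilde\zeta(z)$. By \eqref{Glip},
\[
G_\ell(x,p,M)\ge c-\delta-C(1+K)|x-x_0|.
\]
So $G_\ell$ is continuous.

For a unit vector $e\in\R^k$, the function $e^Tae$ is comparable to $|\alpha^Te|^2+|\nabla_u(e\cdot\chi)|^2$. The latter does not depend on $\theta$ and is uniformly Lipschitz in $u$, and by (A4) its maximum over $u$ is bounded below. So $e^Tae$ is bounded below on a ball of fixed radius in $\T^m$, for all $\theta$. Lemma \ref{lem:cell}(d) now gives a constant $c_1>0$ with
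\[
G_\ell(x,p,M+s\,ee^T)\ge G_\ell(x,p,M)+c_1s,\qquad s\ge0.
\]
Thus $G_\ell$ is uniformly elliptic, and Lemma \ref{lem:comp}(b) gives comparison.

\emph{Step 4: rates.} Use $\phi^\eps=\tilde\phi+\eps\zeta(z)$. By \eqref{sde} and \eqref{freeze}, we have $\eps\E|Z_\Delta-z|^2=o(\Delta)$ and, for bounded $q$,
\[
\frac\eps\Delta\,\E\,q\cdot(Z_\Delta-z)=\frac1\tau\E\int_0^\tau q\cdot f_1(r,\bar U_s,\bar\vt_s)\,ds+o(1).
\]
Add this to \eqref{step} and take the supremum over scenarios. For $|x-x_0|\le1$, Lemma \ref{lem:cell}(a),(b) and \eqref{Glip} show that the result is
\begin{align*}
\tau^{-1}J^{\eps^2L_\eps}_\tau&(\xi;F_{r,p,M}+q\cdot f_1)+O(\omega(x))+o(1)\\
&=\Gamma((x_0,z),q)+O(1/\tau)+O(\omega(x))+o(1).
\end{align*}
For $|x-x_0|>1$ the same formula holds trivially, since $\omega(x)=1$.

With a nearly optimal smooth $\zeta$ in \eqref{Gl} and $q=\nabla\zeta(z)$, we obtain the upper inequality in Lemma \ref{lem:rates}(a). With $\zeta$ and $q$ from \eqref{aim}, we obtain the lower one. So $G_\ell$ is an upper and a lower rate. Lemma \ref{lem:rates}(b),(c) now prove the convergence of $X$ for $\ell>0$.

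\emph{Step 5: the case $\ell=0$.} By \eqref{mix}, the quotient \eqref{step} is at most $G_0(x_0,p,M)+C/\tau+C\omega+o(1)$. Hence $G_0$ is an upper rate.

Let $\varphi\in C_b(\R^n)$ be periodic in $z$. The lower limit in Theorem \ref{thm:collapse} does not depend on $z$ for $t>0$. By periodicity it then equals the lower limit formed in situation (II). Since \eqref{allk} holds at every $z$ and $H_\kappa\ge H_0$, it is a supersolution for $G_0$. Comparison holds by Lemma \ref{lem:comp}(a), and Lemma \ref{lem:rates}(c) applies.

\emph{Step 6: data that depend on $z$.} Let $\ell\in[0,\infty]$. We have $S^\eps_t\varphi\le S^\eps_t\varphi^*\to S^{G_\ell}_t\varphi^*$. For $t>0$, the lower limit $\uv$ of $S^\eps_t\varphi$ does not depend on $z$, and it is a supersolution for $G_\ell$ by Step 4 or Step 5. Applying \eqref{init} at every $z$ gives
\[
\liminf_{t\downarrow0,\ x'\to x}\uv(t,x')\ge\varphi^*(x).
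\]
Comparison yields $\uv(t,\cdot)\ge S^{G_\ell}_t\varphi^*$ for $t>0$.
\end{proof}

\subsection*{When reduction and worst case commute}

\begin{corollary}\label{cor:iff}
Assume (A1), (A2), $L_\eps=\infty$, and that $\bar a$ is uniformly positive definite. Then $R$ converges to the nonlinear diffusion with generator $H_0$ if and only if both of the following conditions hold.
\begin{enumerate}
\item[(i)] The corrector $\chi$ does not depend on $\theta$.
\item[(ii)] For every $(r,p,M)$, write $F=F_{r,p,M}$, let $\theta^*$ maximise $\bar F$, and let $\psi$ solve $\cL_{r,\theta^*}\psi+F(\cdot,\theta^*)=\bar F(\theta^*)$. Then
\[
\cL_{r,\theta}\psi(u)+F(u,\theta)\le\bar F(\theta^*)\qquad\text{for all }u\in\T^m,\ \theta\in\Theta.
\]
\end{enumerate}
Condition (ii) does not depend on the choice of the maximiser.
\end{corollary}

\begin{proof}
If the limit generator $H$ is an upper and a lower rate, then
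\[
t^{-1}(S^H_t\phi-\phi)(x_0)\to H(x_0,p,M)\qquad\text{as }t\to0.
\]
This applies to $H_\kappa$ for $\kappa\ge0$ and to $G_\infty$.

Suppose that the limit for $L=\infty$ has generator $H_0$. Monotonicity in $L$ gives $S^{H_\kappa}_t\le S^{H_0}_t$, and hence $H_\kappa\le H_0$, for all $\kappa$. By Theorem \ref{thm:crit}, $\cE\equiv\{0\}$, which is (i).

Under (i), Theorem \ref{thm:leaf} applies with $k=n$ and gives the generator $\lambda_\infty(r;F)$. It remains to show that this equals $\bar F(\theta^*)$ exactly when the inequality in (ii) holds. Put
\[
f(u,\theta)=\cL_{r,\theta}\psi(u)+F(u,\theta)-\bar F(\theta^*).
\]
Then $f(\cdot,\theta^*)=0$, and It\^o's formula gives $\lambda_\infty(r;F)=\bar F(\theta^*)+\lambda_\infty(r;f)$. If $f\le0$, the last term is zero. Otherwise $f(\cdot,\theta_1)$ is positive on some closed ball $B$, for some $\theta_1$. Switch to $\theta_1$ whenever $\bar U$ enters the concentric ball of half the radius, and back to $\theta^*$ when it leaves $B$. By Lemma \ref{lem:cell}(d), $\lambda_\infty(r;f)>0$.
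\end{proof}

\section{Illustration}\label{sec:ex}

In both examples $\Theta=[\underline\theta,\overline\theta]$ with $0<\underline\theta<\overline\theta$, and $\mu_{r,\theta}$ is the uniform distribution.

\subsection{Periodic forcing with unknown noise intensity}

Consider
\begin{equation}\label{ex1}
dR_t=\frac1\eps\sin U_t\,dt,\qquad dU_t=\frac{\sqrt{2\vt_t}}\eps\,dW_t.
\end{equation}
Here $\chi=\sin u/\theta$, and the reduced model for a constant parameter is a Brownian motion with variance $t/\theta$. We have $\gamma_{r,p}=-p\sin u/\theta^2$. By symmetry, the integral in \eqref{h} is smallest at $q=0$. Therefore
\[
H_\kappa(p,M)=\max_{\theta\in\Theta}\Big\{\frac M{2\theta}+\frac{2\kappa|p|}{\pi\theta^2}\Big\}.
\]
For $\kappa=0$ the limit is a G-Brownian motion. For every $\kappa>0$ it has an uncertain drift, although none of the classical reduced models has a drift. So the threshold $L\ll1/\eps$ for the validity of $H_0$ is sharp.

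For $L=\infty$, \eqref{ex1} is a G-SDE on $\R^2$ with Lipschitz coefficients, and Corollary \ref{cor:noise} gives $\Eh^\eps_\xi\varphi(R_t)\to\sup\varphi$ for all $\varphi\in C_b(\R)$ and $t>0$. This holds however short the interval $\Theta$ is. It is a counterexample to the nonlinear extension in the remark after \cite[Thm.~1]{BHK}.

\subsection{A model with stochastic volatility}

Let $\rho$ be a smooth, positive, nonconstant periodic function, and consider
\begin{align*}
dX_t&=\frac1\eps\rho(Z_t)\sin U^1_t\,dt,&dU^1_t&=\frac{\sqrt2}\eps\,dW^1_t,\\
dZ_t&=\frac1\eps\sin U^2_t\,dt,&dU^2_t&=\frac{\sqrt{2\vt_t}}\eps\,dW^2_t.
\end{align*}
The corrector is $\chi=(\rho(z)\sin u_1,\ \sin u_2/\theta)$. For a constant parameter the reduced model is $dX=\rho(Z)\,dB^1$, $dZ=\theta^{-1/2}dB^2$. We have $\cE=\{0\}\times\R$, so (A3) and (A4) hold with $k=1$. For test functions of $x$,
\[
F=p\,\rho'(z)\sin u_1\sin u_2+M\rho(z)^2\cos^2u_1.
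\]
The long-time average of $\cos^2U^1$ is $1/2$ in every scenario. The symmetry $u\mapsto-u$ shows that $\Gamma(r,q)$ is even in $q$. Being convex, it is smallest at $q=0$, so $\zeta=0$ is optimal in \eqref{Gl}. Using also the symmetry $u_1\mapsto-u_1$, we obtain
\[
G_\ell(p,M)=\max_z\Big\{\frac12\rho(z)^2M+c_\ell\,|\rho'(z)p|\Big\},
\]
where $c_0=0$ and $c_\ell=\lambda_\ell(\sin u_1\sin u_2)$ for $\ell>0$. The latter constant is positive. This follows from Lemma \ref{lem:cell}(c) for the forcing $\sin u_1\sin u_2$, whose corrector $\sin u_1\sin u_2/(1+\theta)$ depends on $\theta$.

For $1/\eps\ll L\ll1/\eps^2$ the stochastic volatility thus becomes completely uncertain. The limit is a G-Brownian motion with volatility interval $[\min\rho,\max\rho]$, which does not depend on $\Theta$. From $L\sim1/\eps^2$ on, an uncertain drift appears as well.

\section{Conclusions}\label{sec:concl}

The set of admissible parameter values does not determine the worst case of a homogenised diffusion. One must also know how fast the parameter can react, and the thresholds are $1/\eps$ and $1/\eps^2$. The first lies far below the relaxation rate of the fast variable. Below it, the classical reduced models suffice. Above it, and in particular under the G-expectation, the worst case depends on the orbits of the ratchet fields, and under (A3) and (A4) the reduced model lives on the space of these orbits.

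Our results assume a nondegenerate fast variable on a torus, so they do not cover the Ornstein--Uhlenbeck examples of \cite{BHK}. When there are several orbits and (A3) fails, Theorem \ref{thm:collapse} still applies, but we have not identified the limit. We have also not removed (A4) for $\ell>0$, and we give no rates of convergence.

\appendix

\section{Nonlinear expectation}\label{app:exp}

We use the dynamic programming principle for controlled martingale problems in weak form \cite{ET,NvH}. It holds when the sets of admissible laws have an analytic graph and are stable under conditioning and concatenation. For $L=\infty$ the control is $\vt$. For $L<\infty$ the control is $\dot\vt$, and the constraint $\vt_t\in\Theta$ is closed and is preserved by both operations.

Consequently $S^\eps_{t+s}=S^\eps_sS^\eps_t$ on bounded upper semianalytic functions, and the corresponding identity with a running reward holds for $J^\ell_\tau$. Moreover, for $0=t_0<t_1<\dots<t_j$ we have $\Eh^\eps_\xi\varphi_j(\Xi_{t_0},\dots,\Xi_{t_j})=\varphi_0(\xi)$, where
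\begin{equation}\label{recursion}
\varphi_{i-1}(\xi_0,\dots,\xi_{i-1})=S^\eps_{t_i-t_{i-1}}\big[\varphi_i(\xi_0,\dots,\xi_{i-1},\cdot)\big](\xi_{i-1}).
\end{equation}

Following Peng \cite{Peng}, we define $\Eh^H_x$ on bounded continuous cylinder functionals by the same recursion, with $S^H$ in place of $S^\eps$. For a general bounded continuous functional we set $\Eh^H_x\Phi=\lim_N\Eh^H_x(\Phi\circ\pi_N)$, where $\pi_N$ is polygonal interpolation. For the generators in this article, the existence of the limit is part of Lemma \ref{lem:rates}(c).

\section{Viscosity solutions and fully nonlinear PDE}\label{app:pde}

The first statement is the solvability of the ergodic problem with state constraints \cite{CL,Mitake}, applied to $h(\theta,-q)$ and $-\zeta'$.

\begin{proposition}\label{prop:sc}
Let $\Theta'$ be a smooth convex body. Let $h(\theta,q)$ be continuous on $\Theta'\times\R^d$, convex in $q$, and coercive in $q$ uniformly in $\theta$. Then there are $c'\in\R$ and a Lipschitz function $\zeta'$ on $\Theta'$ with the following properties. We have $h(\theta,\nabla\zeta')\le c'$ almost everywhere. If $\psi$ is smooth and $\zeta'-\psi$ attains its maximum over $\Theta'$ at $\theta$, possibly on the boundary, then $h(\theta,\nabla\psi(\theta))\ge c'$.
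\end{proposition}

The next two lemmas are standard in nature. We include the arguments for completeness.

\begin{lemma}\label{lem:const}
Let $w$ be bounded and lower semicontinuous on an open set, and let $Y$ be a smooth vector field. Suppose that $Y\cdot\nabla\psi=0$ at every local minimum of $w-\psi$, for every smooth $\psi$. Then $w$ is constant along the integral curves of $Y$.
\end{lemma}

\begin{proof}
Near a point where $Y\ne0$, choose coordinates with $Y=\partial_1$. Let $w_\sigma(y)=\min_{y'}\{w(y')+|y-y'|^2/(2\sigma)\}$, with $y'$ in a small closed box. For $y$ in a smaller box and small $\sigma$, the minimisers are interior. At a point of differentiability, $\nabla w_\sigma(y)=(y-y')/\sigma$ is the gradient of a paraboloid touching $w$ from below at $y'$. So the Lipschitz function $w_\sigma$ does not depend on $y_1$. Finally, $w_\sigma\to w$ pointwise as $\sigma\to0$.
\end{proof}

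\begin{lemma}\label{lem:comp}
Let $H$ be continuous, and Lipschitz in $(p,M)$ uniformly in $x$. Assume one of the following conditions.
\begin{enumerate}
\item[(a)] $H$ is an infimum of suprema of functions $\frac12\Sigma\Sigma^T(x):M+K(x,p)$. The matrices $\Sigma$ are uniformly bounded and uniformly Lipschitz, and $|K(x,p)-K(x',p)|\le C|p|\,|x-x'|$ with a common constant.
\item[(b)] $H$ is sublinear in $(p,M)$ and uniformly elliptic.
\end{enumerate}
Let $\ov$ be a bounded upper semicontinuous subsolution of \eqref{hjb}, and let $\uv$ be a bounded lower semicontinuous supersolution. If $\ov\le\uv$ at $t=0$, then $\ov\le\uv$ everywhere.
\end{lemma}

\begin{proof}
For large $C$ and any $\eta>0$, the function $\ov-\eta(\sqrt{1+|x|^2}+Ct)$ is again a subsolution. So it suffices to work in a cylinder $Q=(0,T)\times B$ over a ball, with $\ov\le\uv$ on the parabolic boundary. Case (a) is then \cite[Thm.~8.2 and Ex.~3.6]{CIL}.

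In case (b) we use \cite[Thm.~1.1]{DKL}. For a continuous, sublinear, uniformly elliptic operator, it gives a solution in $W^{1,2}_{k+2}(Q)\subset C(\bar Q)$ for any smooth boundary data and any right hand side in $L^{k+2}(Q)$. For zero boundary data, the solution is bounded by a multiple of the $L^{k+2}$ norm of the right hand side, by the parabolic Aleksandrov estimate.

Given $\delta>0$, choose a smooth function between $\ov$ and $\uv+\delta$ on the parabolic boundary. Let $w$ be the solution of \eqref{hjb} in $Q$ with these data. Take smooth $w_j\to w$ in $W^{1,2}_{k+2}(Q)$. Their residuals $\partial_tw_j-H(x,\nabla w_j,\nabla^2w_j)$ are continuous and tend to $0$ in $L^{k+2}$. Choose smooth functions $e_j$, strictly larger than the moduli of the residuals, with $e_j\to0$ in $L^{k+2}$.

Put $H^+(p,M)=\sup_xH(x,p,M)$, and solve
\[
\partial_t\psi_j-H^+(\nabla\psi_j,\nabla^2\psi_j)=e_j
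\]
with zero boundary data. Then $\psi_j\to0$ uniformly, and $\psi_j$ is of class $C^{1,2}$ in the interior by the Evans--Krylov theorem. By sublinearity, $w_j+\psi_j$ is a strict classical supersolution of \eqref{hjb}, and $w_j-\psi_j$ is a strict classical subsolution. Use them as test functions for $\ov$ and $\uv$ and let $j\to\infty$. This gives $\ov\le w\le\uv+\delta$ in $Q$.
\end{proof}

\end{document}
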